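# A Sharper Outer Bound for Multiterminal Source Coding via Strong Data Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a computable outer bound for two-encoder source coding with finite source and reproduction alphabets. It implies Courtade's strong data processing bound. Let $\tau\in[0,1]$ be the relative spread of $P_{XY}/(P_XP_Y)$, which is less than one exactly when the source has full support. When each source has its own distortion measure, the optimal sum rate is at least $1-4\tau^4$ times the Berger–Tung sum rate, and the entire rate region is determined to order $\tau^3$. Courtade's bound gives order $\tau^2$ for both. Our constants do not depend on the alphabets or the distortion measures. When the distortion may depend on both sources, no code closes more than a fraction $\frac52\tau^2$ of the gap between the Berger–Tung and cooperative sum rates, and this order is optimal. We also give sources for which the new bound excludes points allowed by the Wagner–Anantharam outer bound.

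## I. Introduction

An example explains the question we study. Let $X,Y$ be uniform signs with correlation $\rho$, encoded separately and each reproduced under an arbitrary distortion measure. Courtade [1] proved that achievable rates satisfy

$$R_X+\rho^2R_Y\ge \mathbb R_X(D_X),\qquad R_Y+\rho^2R_X\ge \mathbb R_Y(D_Y),$$

where $\mathbb R_X,\mathbb R_Y$ are the individual rate distortion functions. For $\rho=1/10$, no code saves more than $1\%$ of the sum rate of independent compression. The order $\rho^2$ is correct, since binning saves $I(X;Y)$ in the lossless case.

The Berger–Tung scheme [2] already includes binning, so it is the natural benchmark. It can be beaten when the decoder computes a function of both sources [3], and for sources with common or nearly common components [4], [5]. We ask how much can be gained over it. For the example above, we show that the gain is less than $0.025\%$, whatever the two distortion measures are.

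The best-known general converse is that of Wagner and Anantharam [6], which subsumes the Berger–Tung outer bound. A different refinement is due to Kang and Ulukus [7]. The region is known for quadratic Gaussian sources [8] and under logarithmic loss [9]. Chen, Sun and Xu recently showed that the bound of [6] is tight at small distortions for full-support sources and distortion measures that vanish exactly on the diagonal [10]. They also used it to find the sum rate of the binary example under equal Hamming distortions when $0\le\rho\le1/3$, and in some further ranges [11].

Our results are approximations, but they hold for all distortion measures and distortion levels. They do not follow from [6]. On a family of quaternary sources, that bound leaves a sum-rate gap of order at least $\tau^3$, while ours leaves $O(\tau^4)$.

Section II states the results. Section III proves them, and Section IV concludes.

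## II. Definitions and Main Result

All alphabets are finite, $P_X$ and $P_Y$ are positive, and logarithms are natural.

**Definition 1.** Let
$$s^*(X;Y)=\sup_{Q_X\ne P_X}\frac{D(Q_Y\|P_Y)}{D(Q_X\|P_X)},\qquad \rho^*=\max\{s^*(X;Y),s^*(Y;X)\},$$
where $Q_Y$ is the output law of $P_{Y|X}$ under input $Q_X$. The contraction coefficient of a channel is the supremum of $s^*$ over its input laws. Let $\eta$ be the larger of the contraction coefficients of $P_{Y|X}$ and $P_{X|Y}$.

The strong data processing inequality [12] states that $I(W;Y)\le s^*(X;Y)I(W;X)$ for $W\leftrightarrow X\leftrightarrow Y$. Hence, for any law of $(W,G,X)$, if $Y$ is generated from $X$ by $P_{Y|X}$, then
$$I(W;Y|G)\le\eta\, I(W;X|G).\tag{1}$$

**Definition 2.** Let $K=P_{XY}/(P_XP_Y)$ have extreme values $K_{\min}\le1\le K_{\max}$, and put
$$\tau=\frac{K_{\max}-K_{\min}}{K_{\max}+K_{\min}}.$$
If $\tau=1$, set $\kappa=1$. Otherwise set
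$$r=\frac{K_{\max}}{K_{\min}},\quad \chi=\frac{(r-1)^2}{4r},\quad \gamma=\frac{r\eta}{1-\eta}+\chi,\quad \kappa=\frac{\gamma}{1+\gamma}.$$

Lemma 1 below gives $\rho^*\le\eta\le\tau^2$. Therefore
$$\kappa\le\frac{2\tau^2}{1-\tau+\tau^2+\tau^3}\le\frac52\tau^2.\tag{2}$$
In the binary example, $\tau=|\rho|$ and $\rho^*=\eta=\rho^2$.

**Definition 3.** Write $\hat Z=(\hat X,\hat Y)$, and let $d_x,d_y$ be nonnegative real functions of $(x,y,\hat z)$. They are *individual* if they have the form $d_x(x,\hat x)$, $d_y(y,\hat y)$, as in [1]. A tuple $(R_X,R_Y,D_X,D_Y)$ is *achievable* if the following holds for every $\zeta>0$. For some $n$, there are encoders of $X^n$ and $Y^n$ with at most $e^{nR_X}$ and $e^{nR_Y}$ values, and a decoder with expected per-symbol distortions at most $D_X+\zeta$ and $D_Y+\zeta$. Here the pairs $(X_i,Y_i)$ are i.i.d. with law $P_{XY}$.

**Definition 4.** A *Berger–Tung tuple* has law $P_{XY}P_QP_{U|XQ}P_{V|YQ}$, with $\hat Z$ a function of $(U,V,Q)$ such that $\mathbb Ed_x\le D_X$ and $\mathbb Ed_y\le D_Y$. The region $\mathcal R_{\rm BT}$ consists of the rate pairs that satisfy (3)–(5) below with $\delta=0$ for some such tuple.

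The region $\mathcal R_{\rm BT}$ is convex, and its points are achievable after an arbitrarily small increase in rates [2]. For feasible $(D_X,D_Y)$, write $R^*$ for the infimum of achievable sum rates. Write $R_{\rm BT}=\min I(X,Y;U,V|Q)$ for the Berger–Tung sum rate and $R_{\rm coop}=\min I(X,Y;\hat Z)$ for the rate needed by a single encoder that sees both sources.

Our bound involves the information that the descriptions carry beyond the reproduction:
$$\omega=I(X,Y;U,V,Q|\hat Z),\quad \omega_X=I(X;U,V,Q|\hat Z),\quad \omega_Y=I(Y;U,V,Q|\hat Z).$$

**Theorem 1.** *If $(R_X,R_Y,D_X,D_Y)$ is achievable, then some Berger–Tung tuple satisfies*
$$R_X\ge I(X;U|V,Q)-\delta,\tag{3}$$
$$R_Y\ge I(Y;V|U,Q)-\delta,\tag{4}$$
$$R_X+R_Y\ge I(X,Y;U,V|Q)-\delta,\tag{5}$$
*where $\delta=\min\{\omega_X,\omega_Y,\kappa\omega\}$. Each of $U,V,Q$ needs at most $|\mathcal X||\mathcal Y||\hat{\mathcal X}||\hat{\mathcal Y}|+5$ values.*

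This implies both main theorems of [1]. Put $s=s^*(Y;X)$, and add $1-s$ times (3) to $s$ times (5):
$$R_X+sR_Y\ge I(X;U|V,Q)+sI(Y;V|Q)-\omega_X\ge I(X;U,V|Q)-\omega_X=I(X;\hat X,\hat Y).\tag{6}$$
The inequality for $Y$ is symmetric. The new term in Theorem 1 is $\kappa\omega$, and it gives the next result.

**Theorem 2.** *For arbitrary distortion functions,*
$$R^*\ge(1-\kappa)R_{\rm BT}+\kappa R_{\rm coop}.\tag{7}$$
*For individual distortion functions,*
$$R^*\ge R_{\rm BT}-\kappa I(X;Y),\tag{8}$$
$$R^*\ge(1-\kappa'\rho^*)R_{\rm BT}\ge(1-4\tau^4)R_{\rm BT},\tag{9}$$
*where $\kappa'=\min\{1/2,\ \kappa/(1-\tau)\}$, with $\kappa'=1/2$ if $\tau=1$.*

For individual distortion functions, [1] places $(R_X+\tau^2R_Y,\,R_Y+\tau^2R_X)$ in $\mathcal R_{\rm BT}$. We improve the order of this statement as well.

**Theorem 3.** *There is an absolute constant $C$ such that, for individual distortion functions, every achievable tuple satisfies*
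$$(R_X+C\tau^3R_Y,\ R_Y+C\tau^3R_X)\in\mathcal R_{\rm BT}.$$

### A. Discussion

The table gives upper bounds on the fraction of the sum rate that any code can save, for all individual distortion measures.

| Source | Over independent compression, by [1] | Over Berger–Tung coding, by (9) |
|---|---|---|
| Binary, $\rho=1/10$ | $1.0\%$ | $0.025\%$ |
| Binary, $\rho=1/5$ | $3.9\%$ | $0.48\%$ |
| Quaternary example of [1] | $4.3\%$ | $1.5\%$ |

The last source has $P_{XY}(x,x)=1/10$ and $P_{XY}(x,y)=1/20$ for $x\neq y$. It has $r=2$, and $\rho^*\approx0.045$ by [1]. Also $\eta=1/15$, since contraction coefficients are attained on two-letter inputs [13].

The order of $\kappa$ in (7) is optimal. Let the decoder reproduce the product of the two signs with zero distortion, and let $h$ be the entropy of that product. Then $R_{\rm coop}=h$, and $R^*\le2h$ by [3]. For $|\rho|<1$, full support forces $(U,Q)$ to determine $X$ and $(V,Q)$ to determine $Y$, so $R_{\rm BT}=\log2+h$. Any valid coefficient in (7) is thus at least $1-h/\log2\ge\tau^2/(2\log2)$. By (2), ours is within a factor $3.5$ of the best possible for these sources.

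Finally, we compare with [6]. Let $X=(A,A')$ and $Y=(B,B')$ be pairs of signs with
$$P_{XY}=\tfrac1{16}\big(1+\epsilon(A+A')(B+B')\big),\tag{10}$$
so that $\tau=4\epsilon$. Let $d_x=\mathbf 1\{\hat A'\ne A'\}+\epsilon^{-5}\mathbf 1\{\hat A\ne A\}$, define $d_y$ likewise, and take $D_X=D_Y=(1-1.1\epsilon)/2$.

**Proposition 1.** *For this problem and all sufficiently small $\epsilon>0$, the Wagner–Anantharam outer region contains a point with sum rate at most $R_{\rm BT}-\epsilon^3/500$. Theorem 1 excludes every point with sum rate below $R_{\rm BT}-160\epsilon^4$.*

We do not claim that Theorem 1 dominates [6] for every source. The two bounds can be intersected.

## III. Proofs

### A. Two Lemmas

Call a law of the form $P_{XY}(x,y)a(x)b(y)$ a *tilt*. In a Berger–Tung tuple, every posterior $P_{XY|UVQ}$ is a tilt. Part (b) of the next lemma is an inequality of reverse hypercontractive type (cf. [14]).

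**Lemma 1.** *Suppose $\tau<1$.*

*(a) Every tilt has maximal correlation at most $\tau$, and $\eta\le\tau^2$.*

*(b) If every posterior $P_{XY|WG}$ is a tilt, then*
$$(1-\tau)I(X,Y;W|G)\le I(X;W|G)+I(Y;W|G).$$

*Proof.* (a) Write a tilt as $\mu=cK\mu^0$, with $\mu^0$ a product law. Let $a(X),b(Y)$ have unit variances and correlation $\varrho$ under $\mu$. Variance is a minimum of second moments, so
$$2+2\varrho\le cK_{\max}\mathrm{Var}_{\mu^0}(a+b),\qquad 2-2\varrho\ge cK_{\min}\mathrm{Var}_{\mu^0}(a-b).$$
The two variances on the right are equal, which gives $\varrho\le\tau$. A contraction coefficient equals the supremum of the squared maximal correlation over input laws [15]. Changing the input law produces a tilt, so $\eta\le\tau^2$.

(b) We may take $G$ constant and, by continuity, all posteriors positive. Let $\Psi(p,q)$ be the minimum of $D(\mu\|P_{XY})$ over laws $\mu$ with marginals $p,q$. It is attained by the tilt with these marginals, and $\Psi$ is the Legendre transform of $(a,b)\mapsto\log\mathbb Ee^{a(X)+b(Y)}$.

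On functions modulo constants, the Hessian of $\Psi$ is therefore the inverse of the quadratic form $\mathrm{Var}_\mu(a+b)$ at that tilt. The Hessian of $-H(p)-H(q)$ is the inverse of $\mathrm{Var}_pa+\mathrm{Var}_qb$. By (a), the first form is at least $1-\tau$ times the second. Hence $-H(p)-H(q)-(1-\tau)\Psi(p,q)$ is convex. Now apply Jensen's inequality, noting that
$$I(X,Y;W)\le\mathbb E\Psi(P_{X|W},P_{Y|W})-\Psi(\mathbb EP_{X|W},\mathbb EP_{Y|W}).\qquad\blacksquare$$

The second lemma measures the effect of removing the dependence from one source pair.

**Lemma 2.** *Suppose $\tau<1$. Let two laws of $(X,Y,F,G)$ satisfy $P=K(X,Y)P^0$, and let $I^0$ denote mutual information under $P^0$. Then*
$$K_{\min}I^0(X,Y;F|G)\le I(X,Y;F|G),\tag{11}$$
$$\sqrt{I(X;F|G)}\le\sqrt{K_{\max}I^0(X;F|G)}+\sqrt{\chi I(Y;F|X,G)},\tag{12}$$
$$\sqrt{K_{\min}I^0(X;F|G)}\le\sqrt{I(X;F|G)}+\sqrt{\chi I(Y;F|X,G)}.\tag{13}$$

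*Proof.* For each $(f,g)$ of positive probability and $0\le t<1$, define
$$\nu(x,y)=(1-t)P(f|g)P(x,y,g)+tP(x,y,f,g),$$
and let $\xi=(\partial_t\nu)/\nu$ on its support. Put $\mathcal V_\nu(\xi)=\min_c\sum\nu(\xi-c)^2$, and write $[\,\cdot\,]$ for $\sum_{f,g}\int_0^1(1-t)(\cdot)\,dt$.

The function $\sum\nu\log(\nu/\sum\nu)$ has second $t$-derivative $\mathcal V_\nu(\xi)$. Its sum over $(f,g)$ goes from $-H(X,Y|G)$ to $-H(X,Y|F,G)$, with zero derivative at $t=0$. Taylor's formula gives $I(X,Y;F|G)=[\mathcal V_\nu(\xi)]$.

The same calculation applies to the $X$-marginal of $\nu$. It also applies to $\nu/K$, which has the same $\xi$, because it uses only that the weights $P(f|g)$ sum to one. With $u=\mathbb E_\nu[\xi|X]$ and $u^0=\mathbb E_{\nu/K}[\xi|X]$, we obtain
$$I(X;F|G)=[\mathcal V_\nu(u)],\qquad I(Y;F|X,G)=\Big[\sum\nu(\xi-u)^2\Big],$$
$$I^0(X,Y;F|G)=[\mathcal V_{\nu/K}(\xi)],\qquad I^0(X;F|G)=[\mathcal V_{\nu/K}(u^0)].$$
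We have $K_{\min}\mathcal V_{\nu/K}\le\mathcal V_\nu\le K_{\max}\mathcal V_{\nu/K}$, which proves (11).

A positive variable in $[a,ra]$ with mean $m$ has variance at most $(ra-m)(m-a)\le\chi m^2$. Applying this to $1/K$, and using Cauchy–Schwarz,
$$(u^0-u)^2=\frac{\mathrm{Cov}_\nu(\xi,1/K\,|X)^2}{\mathbb E_\nu[1/K\,|X]^2}\le\chi\,\mathrm{Var}_\nu(\xi|X).$$
Thus $[\mathcal V_\nu(u^0-u)]\le\chi I(Y;F|X,G)$. The triangle inequality for the seminorm $[\mathcal V_\nu(\cdot)]^{1/2}$ now gives (12) and (13). ∎

### B. Proof of Theorem 1

**Step 1: the auxiliary variables.** Fix a code with distortions at most $D_X+\zeta$ and $D_Y+\zeta$. Let $U,V$ be its messages and $M=(U,V)$.

Independently of the source, draw i.i.d. labels $\theta_1,\dots,\theta_n$ uniform on $[0,1]$, and a uniform index $J$. Let $\mathcal A=\{j:\theta_j<\theta_J\}$ and $\mathcal B=\{j:\theta_j>\theta_J\}$. Define
$$X=X_J,\quad Y=Y_J,\quad \hat Z=\hat Z_J,\quad T=(J,\mathcal A),$$
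$$X_-=X_{\mathcal A},\quad Y_+=Y_{\mathcal B},\quad Q=(T,X_-,Y_+).$$
Given $Q$, the variables $X_{\mathcal B}$, $(X,Y)$ and $Y_{\mathcal A}$ are independent, and $(X,Y)\sim P_{XY}$. So this is a Berger–Tung tuple with the distortions of the code. Put
$$\Delta=I(X;Y_+|M,T,X_-),\qquad \Delta_V=I(X;Y_+|V,T,X_-).$$
The Csiszár sum identity [16], applied in the order of the labels, gives
$$\Delta=I(Y;X_-|M,T,Y_+).\tag{14}$$
Exchanging the sources and reversing the order therefore preserves $Q$ and $\Delta$.

By the chain rule and memorylessness,
$$I(X;M|Q)=\tfrac1nI(X^n;M)+\Delta,\qquad I(X;V|Q)=\tfrac1nI(X^n;V)+\Delta_V,\tag{15}$$
$$I(Y;V|X,Q)=\tfrac1nI(Y^n;V|X^n)\le R_Y.\tag{16}$$
In (16) we used that $X_{\mathcal B}$ is independent of $(X,Y,V)$ given $Q$. Consequently,
$$I(X;U|V,Q)\le R_X+\Delta-\Delta_V,\qquad I(X,Y;M|Q)=\tfrac1nH(M)+\Delta.\tag{17}$$
By symmetry, (3)–(5) hold with $\Delta$ in place of $\delta$.

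Since $\hat Z$ is a function of $(M,T)$, we have $\Delta\le\omega_X$, and $\Delta\le\omega_Y$ by (14). Next let
$$\alpha=I(X,Y;X_-|M,T),\qquad\beta=I(Y;Y_+|M,T,X_-,X).$$
The chain rule gives
$$\alpha+\Delta+\beta=I(X,Y;X_-,Y_+|M,T)\le\omega.\tag{18}$$
It remains to prove $\Delta\le\kappa(\alpha+\Delta+\beta)$. This is trivial for $\tau=1$, so assume $\tau<1$.

**Step 2: decoupling one pair.** Let $P^0$ be the law obtained by drawing $(X_J,Y_J)$ from $P_XP_Y$, keeping the other pairs and the code unchanged. Then $P=K(X,Y)P^0$. We claim that
$$\Delta^0:=I^0(X;Y_+|M,T,X_-)\le\frac{\eta}{1-\eta}\,I^0(X;X_-|M,T).\tag{19}$$
Let $\tilde Y_+$ be a fresh output of the memoryless channel $P_{Y|X}$ with input $X_{\mathcal B}$. Let $E_+$ be the output of an erasure channel that reveals each symbol of $X_{\mathcal B}$ independently with probability $\eta$. Then
$$\begin{aligned}
H^0(X|M,T,X_-,Y_+)&=H^0(X|U,T,X_-,Y_+)\\
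&=H^0(X|U,T,X_-,\tilde Y_+)\\
&\ge H^0(X|M,T,X_-,\tilde Y_+)\\
&\ge H^0(X|M,T,X_-,E_+).
\end{aligned}$$
The four lines are justified as follows.

- Under $P^0$, the variable $V$ is independent of $(X,U)$ given $Q$.
- Replacing $Y_+$ by $\tilde Y_+$ preserves the joint law with $(X,U,T,X_-)$.
- Conditioning reduces entropy.
- Replace the outputs $\tilde Y_j$ by $E_j$ one at a time. If $G$ denotes all the other conditioning variables, then (1) gives $I^0(X;\tilde Y_j|G)\le\eta I^0(X;X_j|G)=I^0(X;E_j|G)$.

Let $\mathcal A_t$ contain each $j\ne J$ independently with probability $t$, and set
$$w(t)=I^0(X;X_{\mathcal A_t}|M,J,\mathcal A_t)\ge0.$$
Given $\theta_J=t$, the set $\mathcal A$ has the law of $\mathcal A_t$. Together, $X_-$ and $E_+$ then reveal a set with the law of $\mathcal A_{t+\eta(1-t)}$. Hence
$$\Delta^0\le\int_0^1\big(w(t+\eta(1-t))-w(t)\big)dt=\frac1{1-\eta}\int_\eta^1w-\int_0^1w\le\frac\eta{1-\eta}\int_0^1w.$$
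This is (19).

**Step 3: restoring the pair.** By (11), $I^0(X;X_-|M,T)\le\alpha/K_{\min}$. Apply (12) with $F=Y_+$ and $G=(M,T,X_-)$, then (19), then Cauchy–Schwarz:
$$\sqrt\Delta\le\sqrt{\frac{r\eta}{1-\eta}\,\alpha}+\sqrt{\chi\beta}\le\sqrt{\gamma(\alpha+\beta)}.$$
Rearranging and using (18),
$$\Delta\le\kappa\, I(X,Y;X_-,Y_+|M,T)\le\kappa\omega.\tag{20}$$

**Step 4: cardinalities.** The constraints depend only on $P_{XY\hat Z}$ and the five entropies
$$H(X,Y|M,Q),\quad H(X|M,Q),\quad H(Y|M,Q),\quad H(X|V,Q),\quad H(Y|U,Q).$$
For each value of $Q$, reweight the letters of $U$, keeping their posteriors on $X$ and the decoder fixed. The listed quantities are linear in the weights, except $H(X|V,Q)$, which is unchanged as long as $P_X$ is preserved. Carathéodory's theorem gives the stated bound for $U$. Repeat for $V$ and then for $Q$. The resulting set of tuples is compact, so we may let $\zeta\to0$. ∎

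### C. Proof of Theorem 2

Take the tuple from Theorem 1, and write $\Sigma=I(X,Y;U,V|Q)\ge R_{\rm BT}$. Since $\omega=\Sigma-I(X,Y;\hat Z)$, inequality (5) gives (7).

For individual distortions, put $R_0=\mathbb R_X(D_X)+\mathbb R_Y(D_Y)\ge R_{\rm BT}$. We have
$$I(X,Y;\hat Z)\ge I(X;\hat Z)+I(Y;\hat Z)-I(X;Y).$$
Thus $R_{\rm coop}\ge R_0-I(X;Y)$, and (8) follows from (7).

For (9), Lemma 1(b) gives $\delta\le\kappa'(\omega_X+\omega_Y)$. Strong data processing gives
$$I(X;U,V|Q)\le I(X;U|V,Q)+\rho^*I(Y;V|Q),$$
and symmetrically for $Y$. The two right sides sum to
$$(1+\rho^*)\Sigma-(1-\rho^*)I(U;V|Q).$$
Hence $\omega_X+\omega_Y\le(1+\rho^*)\Sigma-R_0$. Because $\kappa'(1+\rho^*)\le1$,
$$R_X+R_Y\ge\big(1-\kappa'(1+\rho^*)\big)\Sigma+\kappa'R_0\ge(1-\kappa'\rho^*)R_{\rm BT}.$$
Finally, $\kappa'\le4\tau^2$. This follows from (2) if $\tau\le3/8$, and from $\kappa'\le1/2$ otherwise. ∎

### D. Proof of Theorem 3

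By (6), $(R_X+R_Y,R_X+R_Y)\in\mathcal R_{\rm BT}$. It therefore suffices to treat $\tau$ below a small absolute constant. All $O(\cdot)$ constants here are absolute.

Keep the code and notation of Section III-B. Put
$$G=(T,X_-),\qquad c_X=I(X;X_-|M,T),\qquad c_Y=I(Y;Y_+|M,T).$$
By (1) and (16), $I(Y;V|Q)=I(X;V|Q)+I(Y;V|X,Q)\le\eta I(Y;V|Q)+R_Y$. Thus
$$I(Y;V|Q)\le\frac{R_Y}{1-\eta},\qquad I(X;V|Q)\le2\tau^2R_Y.\tag{21}$$

We first bound $\Delta-\Delta_V$. Define the following random functions of $x$:
$$p=P_{X|UQ},\quad\bar p=P^0_{X|MG},\quad k=P_{X|VQ}/P_X,\quad\bar k=P_{X|VG}/P_X.$$
Write $\langle p,k\rangle=\sum_xp(x)k(x)$. The law of $(X,M,Q)$ is $P^0_{MQ}\,p(x)k(x)$. Also $\Delta^0=\mathbb E^0D(p\|\bar p)$ and $\Delta_V=\mathbb E\log(k(X)/\bar k(X))$. Replacing $P_{X|MG}$ by the trial law $\bar p\bar k/\langle\bar p,\bar k\rangle$ can only increase $\Delta$, so
$$\Delta-\Delta_V\le\mathbb E\log\frac{p(X)\langle\bar p,k\rangle}{\bar p(X)\langle p,k\rangle}+\mathbb E\log\frac{\langle\bar p,\bar k\rangle}{\langle\bar p,k\rangle}.\tag{22}$$
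The functions $k,\bar k$ are averages of $K(\cdot,y)$ under $P_{Y|VQ}$ and $P_{Y|VG}$. Using $a\log(a/b)\ge a-b$, the first term of (22) is at most
$$\mathbb E^0\sum_xk\Big(p\log\frac p{\bar p}-p+\bar p\Big)\le r\Delta^0.$$

For the second term, note that $\mathbb E^0[p|V,Q]=P_X$ and $\langle P_X,k\rangle=\langle P_X,\bar k\rangle=1$. Hence $\mathbb E^0\langle p,\bar k-k\rangle=0$. By $\log z\le z-1$, the second term is at most
$$\mathbb E^0\Big[\langle\bar p-p,\bar k-k\rangle+\frac{\langle p-\bar p,k\rangle}{\langle\bar p,k\rangle}\langle\bar p,\bar k-k\rangle\Big]\le(1+r)\,\mathbb E^0\big[\|p-\bar p\|_1\|k-\bar k\|_\infty\big].$$
The law of $(Y,V,Q)$ is the same under $P$ and $P^0$. Pinsker's inequality gives $\mathbb E^0\|p-\bar p\|_1^2\le2\Delta^0$ and
$$\mathbb E^0\|k-\bar k\|_\infty^2\le\tfrac12(r-1)^2I(Y;Y_+|V,G)\le\tfrac12(r-1)^2I(Y;V|Q).$$
With Cauchy–Schwarz and (21), we obtain
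$$\Delta-\Delta_V\le O\big(\Delta^0+\tau\sqrt{\Delta^0R_Y}\big).$$

Next, $I(Y;X_-|M,T,X)\le I(Y;V|X,Q)\le R_Y$. So (19) and (13) give $\Delta^0\le O(\tau^2)(c_X+\tau^2R_Y)$. By the arithmetic–geometric mean inequality,
$$\Delta-\Delta_V\le O(\tau)(c_X+\tau^2R_Y).$$
The symmetric estimate holds for the other encoder.

Also, (20), Lemma 1(b) and (14) give $\Delta\le\frac\kappa{1-\tau}(c_X+c_Y+2\Delta)$, so $\Delta\le O(\tau^2)(c_X+c_Y)$. Let $\lambda=C_1\tau\le1$, with $C_1$ a sufficiently large absolute constant. By (17), the Berger–Tung region at the distortions of the code contains
$$\big(R_X+\lambda(c_X+\tau^2R_Y),\ R_Y+\lambda(c_Y+\tau^2R_X)\big).\tag{23}$$

On the other hand, (15) and (21) give
$$\mathbb R_X(D_X+\zeta)\le I(X;M|T)=\tfrac1nI(X^n;M)-c_X\le R_X+2\tau^2R_Y-c_X.$$
Independent compression therefore places
$$(R_X+2\tau^2R_Y-c_X,\ R_Y+2\tau^2R_X-c_Y)\tag{24}$$
in the same region. Time-share (23) and (24) with weights $1-\lambda$ and $\lambda$. The coefficients of $c_X,c_Y$ become nonpositive, so the result is at most
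$$(R_X+3C_1\tau^3R_Y,\ R_Y+3C_1\tau^3R_X).$$
Letting $\zeta\to0$ completes the proof. ∎

### E. Proof of Proposition 1

The second assertion follows from the proof of (8), since $\kappa\le40\epsilon^2$ and $I(X;Y)\le4\epsilon^2$. For the first, put $q=1/10$ and $\sigma=H(A,B)+4q\epsilon^2$. Since $I(A;B)\ge\epsilon^2/2$, we have $\sigma<2\log2$. We show that $R_{\rm BT}\ge\sigma-O(\epsilon^4)$ and that the bound of [6] allows sum rate $\sigma-\epsilon^3/400$.

**The Berger–Tung sum rate.** Take any Berger–Tung tuple, and let $\ell_X=I(A';U|A,Q)$ and $\ell_Y=I(B';V|B,Q)$. Fano's inequality gives $H(A,B|U,V,Q)=O(\epsilon^4)$. By (1),
$$I(U,A;V,B|Q)\le I(A;B)+\eta(\ell_X+\ell_Y).$$
Hence
$$I(X,Y;U,V|Q)\ge H(A,B)+(1-\eta)(\ell_X+\ell_Y)-O(\epsilon^4).\tag{25}$$

Let $m,m_1,m_2$ be the conditional means of $A'$ given $(U,A,Q)$, $(U,A,B,Q)$ and $(U,V,A,B,Q)$, respectively. The distortion constraint gives $\mathbb E|m_2|\ge(1+q)\epsilon$. Pinsker's inequality and (1) give
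$$\mathbb Em^2\le2\ell_X,\qquad\mathbb E(m_2-m_1)^2\le2I(X;V|B,Q)\le2\eta\ell_Y.$$
From (10),
$$m_1=\frac{m+\epsilon B(1+mA)}{1+\epsilon B(A+m)},\qquad\mathbb E\big[|m_1|\,\big|\,U,A,Q\big]=\max\{|m|,\epsilon(1+mA)\}.$$
Let $t=\epsilon/10$. Define $g(z)=|z|$ for $|z|\ge t$, and $g(z)=(z^2+t^2)/(2t)$ otherwise. For small $\epsilon$,
$$2\epsilon\,\mathbb E[g(m_1)|U,A,Q]\le\tfrac12m^2+2\epsilon^2+2\epsilon^4.\tag{26}$$
There are three cases.

- If $|m|\le\epsilon/2$, then $|m_1|\ge t$, and the left side is $2\epsilon^2(1+mA)$. Use $2\epsilon^2|m|\le m^2/2+2\epsilon^4$.
- If $|m|\ge3\epsilon/2$, then $|m_1|\ge t$, and the left side is $2\epsilon|m|\le m^2/2+2\epsilon^2$.
- Otherwise, the left side is at most $2\epsilon\max\{|m|,\epsilon\}+3\epsilon^3+\epsilon^2/10$, whereas $m^2/2+2\epsilon^2\ge2\epsilon\max\{|m|,\epsilon\}+\epsilon^2/8$.

Since $g(z)\ge|z|$ and $g'$ is $(1/t)$-Lipschitz,
$$\mathbb E|m_2|\le\mathbb Eg(m_1)+\mathbb E(m_2-m_1)^2/(2t).$$
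With (26), this yields $2q\epsilon^2\le\ell_X+20\eta\ell_Y+2\epsilon^4$. Add the symmetric inequality, and use $\eta\le16\epsilon^2$ in (25). The result is $R_{\rm BT}\ge\sigma-O(\epsilon^4)$.

**The Wagner–Anantharam region.** By its definition in [6], this region contains $(R_X,R_Y)$ if the following holds for every finite $S$ with $X\leftrightarrow S\leftrightarrow Y$. There is a law $P_{SXY}P_WP_{U|XW}P_{V|YW}$, with a reproduction $\hat Z(U,V)$ meeting the distortion constraints, such that
$$R_X+R_Y\ge L:=I(S;U,V)+I(X;U|S,W)+I(Y;V|S,W),$$
$$R_X\ge I(S;U|V)+I(X;U|S,W),\qquad R_Y\ge I(S;V|U)+I(Y;V|S,W).$$

Encoder 1 privately draws a map $\phi:\{\pm1\}\to\{\pm1\}$. With probability $1-q$ it is the identity. Otherwise it is the constant $A'N$, where $N$ is an independent sign of mean $2\epsilon$. Encoder 2 draws $\psi$ from $B'$ in the same way. The reproduction
$$\hat X=(A,\phi(B)),\qquad\hat Y=(B,\psi(A))$$
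meets the distortion constraints. Moreover,
$$\Sigma_0:=I(X,Y;A,B,\phi,\psi)\le H(A,B)+I(X;\phi)+I(Y;\psi)=\sigma+O(\epsilon^4).$$

We mask the descriptions as in private simultaneous message protocols [17]. Let $W=(W_1,W_{-1},W'_1,W'_{-1})$ consist of independent uniform signs, and set
$$U=(A,\ \phi(1)W_1,\ \phi(-1)W_{-1},\ W'_A),\qquad V=(B,\ \psi(1)W'_1,\ \psi(-1)W'_{-1},\ W_B).$$
Given $W$, these are equivalent to $(A,\phi)$ and $(B,\psi)$. Without $W$, the pair $(U,V)$ is equivalent to $\hat Z$ together with independent signs. Therefore
$$L=\Sigma_0-I(S;\phi,\psi|\hat Z).$$
The lower bound on $R_X$ equals $L-I(S;V)-I(Y;V|S,W)$. This is at most $L-H(B)=L-\log2$, and the same holds for $R_Y$. Thus $(R/2,R/2)$ satisfies all three constraints whenever $L\le R\le2\log2$.

Let $a=\mathbb E[A'|S,A]$ and $b=\mathbb E[B'|S,B]$. Conditional independence and (10) give
$$\mathrm{Cov}(a,b|A,B)=\mathrm{Cov}(A',B'|A,B)=\frac{\epsilon}{(1+\epsilon AB)^2}\ge\frac\epsilon2.$$
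By symmetry, we may assume $\mathbb E\,\mathrm{Var}(a|A,B)\ge\epsilon/2$.

The event $\{\phi(B)=B,\ \psi(A)=A\}$ has probability at least $(1-q)^2$ given $(S,A,B)$. On this event, $\hat Z$ is determined by $(A,B)$, and
$$\Pr(\phi\ne\mathrm{id}\,|S,\hat Z)=\frac{q(1+2\epsilon aB)}{2(1-q)+q(1+2\epsilon aB)}.$$
The derivative in $a$ has magnitude at least $q(1-q)\epsilon$. Pinsker's inequality now gives
$$I(S;\phi,\psi|\hat Z)\ge2(1-q)^2\big(q(1-q)\epsilon\big)^2\,\frac\epsilon2\ge\frac{\epsilon^3}{200}.$$
So, for small $\epsilon$, the value $R=\sigma-\epsilon^3/400$ works for every $S$. ∎

### F. Remarks

Several ingredients come from earlier work. Conditioning on the past of one source and the future of the other goes back at least to Kaspi [18]. The part of Theorem 1 with $\delta=\min\{\omega_X,\omega_Y\}$ is in essence the logarithmic-loss converse of [9], as used in [1]. The comparison with an erasure channel is from [19], [20], and the integral over $t$ resembles the area theorem [21]. The fresh output $\tilde Y_+$ is in the spirit of the copy lemma [22] and of auxiliary receivers [23]. Removing one interaction is the cavity method of statistical physics.

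The new step is (20). The messages are functions of the actual sources, so strong data processing cannot be applied directly after conditioning on both of them. Decoupling one pair makes it applicable, and Lemma 2 shows that restoring the pair costs only order $\tau^2$.

## IV. Conclusion

We have given a computable outer bound for finite-alphabet two-encoder source coding that differs from the Berger–Tung inner bound by a single correction term. For individual distortion measures, it reduces the relative uncertainty in the sum rate from order $\tau^2$ to order $\tau^4$, and in the whole region to order $\tau^3$. The improvement over the logarithmic-loss converse requires full support. We have shown that the order of $\kappa$ is optimal for general distortion measures. Whether the exponents $4$ and $3$ are optimal for individual ones remains open.
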